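# A Short Proof of the Characterization of Weakly Efficient Solutions for Multiobjective Problems with 2-Regular Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernández-Jiménez, Rojas-Medar, Osuna-Gómez and Rufián-Lizana proved a generalized Karush-Kuhn-Tucker condition for weakly efficient solutions of differentiable multiobjective problems with inequality constraints. It holds for each direction on which the constraints are 2-regular and along which no objective has positive derivative. We give a short proof under the same hypotheses, using only Taylor's formula along one parabola and one application of Motzkin's theorem. No tangent cone, tangency theorem or auxiliary optimization problem is needed. We also prove their second main result: all generalized Karush-Kuhn-Tucker points are weakly efficient if and only if the problem is 2-KKT-pseudoinvex.

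*Keywords:* Weak efficiency, 2-regularity, optimality conditions, theorems of the alternative, generalized convexity

*Mathematics Subject Classification:* 90C29, 90C46, 26B25

## 1. Introduction

When several criteria compete, one usually looks for decisions that cannot be improved in all of them at once. Multiplier rules are the standard way to locate such decisions. We consider them for the problem

$$\begin{array}{ll}\text{Min} & f(x)=(f_1(x),\dots,f_p(x)),\\ \text{s.t.} & x\in A=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\},\end{array}\tag{MOP}$$

where all $f_j,g_i:\mathbb R^n\to\mathbb R$ are Fréchet differentiable. The scalar product is written $u\cdot v$, and $u<v$ means strict inequality in every component.

Under a constraint qualification, weakly efficient solutions satisfy the Karush-Kuhn-Tucker (KKT) conditions. Martin [12] identified the scalar problems in which every KKT point is optimal, and Osuna-Gómez et al. [13] did the same for vector problems.

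Without a constraint qualification the KKT conditions may fail. One remedy is to add second derivatives of the constraints and a second multiplier, as Avakov [2] did for equalities. Izmailov [8] treated inequalities through the notion of 2-regularity. The scalar theory was developed further by Izmailov and Solodov [9] and by Avakov, Arutyunov and Izmailov [3, 1]. Related higher-order conditions are given in [5].

The multiobjective results that concern us are Theorems 4.6 and 6.3 of Hernández-Jiménez et al. [6]. The first is a necessary condition for weak efficiency, and the second describes when that condition is sufficient. Most of the work lies in the first, whose proof in [6] proceeds as follows:

- An auxiliary vector problem is formed in $\mathbb R^n\times\mathbb R^n$, around a point with a prescribed set of active constraints.
- 2-regularity is shown to persist near that point.
- Izmailov's tangency theorem, quoted from [8], then makes the point locally weakly efficient for the auxiliary problem.
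- A further curve is constructed to find the tangent directions of the auxiliary feasible set.
- Motzkin's theorem gives the multipliers.

We replace the first four steps by a single Taylor expansion. This is made possible by the choice of linear system. We impose a *strict* second-order inequality on *every* active constraint whose derivative along the given direction is zero, and not just on those named in the 2-regularity condition. A solution of this system gives a feasible improving parabola at once, with no regularity assumption. Motzkin's theorem then produces a linear identity, and two substitutions in that identity finish the proof.

The ingredients are classical. Parabolic arcs combined with a theorem of the alternative are the usual route to second-order conditions: see Ben-Tal [4] and, for weak efficiency, Ivanov [7, Theorems 1 and 2]. The simultaneous perturbation of a direction and its second-order correction already underlies the auxiliary problem of [6], which builds on [8]. Our last substitution is the familiar passage from Fritz John to KKT multipliers under the Mangasarian-Fromovitz condition [11]. What we contribute is the shorter argument, and the theorems are those of [6]. We know of no shorter proof, although our step-by-step comparison is with [6] only. The papers [1, 3, 9] allow more general constraints, which we do not treat.

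Section 2 collects the definitions and the two standard facts we use. Section 3 proves the necessary condition, and Section 4 illustrates the proof. Section 5 deals with generalized convexity, and Section 6 concludes.

## 2. Definitions and basic tools for non-regular problems

**Definition 2.1.** A point $x^*\in A$ is a *weakly efficient solution* of (MOP) if no $x\in A$ satisfies $f(x)<f(x^*)$. It is a *local* weakly efficient solution if this holds for the points of $A$ in some neighborhood of $x^*$.

For a given $x^*\in A$ we abbreviate

$$c_j=\nabla f_j(x^*),\qquad a_i=\nabla g_i(x^*),\qquad I=\{i: g_i(x^*)=0\},$$

and for $h\in\mathbb R^n$ we put $I_h=\{i\in I: a_i\cdot h=0\}$.

As in [6], whenever a direction $h$ is considered, the functions $g_i$ with $i\in I_h$ are assumed twice Fréchet differentiable at $x^*$. We write $Q_i=\nabla^2g_i(x^*)$ and $Q_i[u,v]=(Q_iu)\cdot v$. The matrix $Q_i$ is symmetric, and Taylor's formula reads

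$$g_i(x^*+u)=a_i\cdot u+\tfrac12Q_i[u,u]+o(\|u\|^2),\qquad i\in I_h. \tag{1}$$

The following sets come from [8] and are used in [6]:

$$\begin{aligned}
H_h&=\{y\in\mathbb R^n:\ a_i\cdot y+\tfrac12Q_i[h,h]\le0\ \text{ for all } i\in I_h\},\\
H(x^*)&=\{h\in\mathbb R^n:\ a_i\cdot h\le0\ \text{ for all } i\in I,\ \text{ and } H_h\neq\emptyset\},\\
J_h&=\{i\in I_h:\ a_i\cdot y+\tfrac12Q_i[h,h]=0\ \text{ for all } y\in H_h\}.
\end{aligned}$$

We also use the linear forms on $\mathbb R^n\times\mathbb R^n$ given by

$$L_i(\xi,\eta)=a_i\cdot\eta+Q_i[h,\xi],\qquad i\in I_h.$$

**Definition 2.2** ([8]; [6, Definition 3.10]). The constraints are *2-regular* at $x^*$ on $h\in H(x^*)$ if some pair $(\tilde\xi,\tilde\eta)$ satisfies

$$a_i\cdot\tilde\xi\le0\quad(i\in I_h),\qquad L_i(\tilde\xi,\tilde\eta)<0\quad(i\in J_h). \tag{2}$$

The set of such $h$ is denoted by $\overline H(x^*)$.

**Definition 2.3** ([6, Definition 4.1 and Remark 4.2]). A point $x^*\in A$ is a *vector generalized Karush-Kuhn-Tucker point* (VGKKTP) with respect to $h\in\overline H(x^*)$ if there are nonnegative numbers $\nu_j$ $(j=1,\dots,p)$, $\lambda_i$ $(i\in I)$ and $\mu_i$ $(i\in J_h)$, with $\nu\ne0$, such that

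$$\sum_{j=1}^p\nu_jc_j+\sum_{i\in I}\lambda_ia_i+\sum_{i\in J_h}\mu_iQ_ih=0,\qquad \sum_{i\in J_h}\mu_ia_i=0. \tag{3}$$

Comparing the coefficients of $\xi$ and of $\eta$ shows that (3) is equivalent to

$$\sum_{j=1}^p\nu_j\,c_j\cdot\xi+\sum_{i\in I}\lambda_i\,a_i\cdot\xi+\sum_{i\in J_h}\mu_iL_i(\xi,\eta)=0\qquad\text{for all }(\xi,\eta). \tag{4}$$

Apart from differential calculus, we need only the following result.

**Theorem 2.4** (Motzkin; see [10, Chapter 2]). *Let $u_1,\dots,u_k$ $(k\ge1)$ and $v_1,\dots,v_l$ $(l\ge0)$ be linear forms on $\mathbb R^N$. Exactly one of the following holds:*

a) *Some $w\in\mathbb R^N$ satisfies $u_r(w)<0$ for all $r$ and $v_q(w)\le0$ for all $q$.*

b) *There are $\alpha_r\ge0$, not all zero, and $\beta_q\ge0$ such that $\sum_r\alpha_ru_r+\sum_q\beta_qv_q=0$.*

## 3. Necessary optimality conditions for non-regular multiobjective problems

The next theorem is [6, Theorem 4.6], stated here for local solutions.

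**Theorem 3.1.** *Let $x^*$ be a local weakly efficient solution of* (MOP). *Suppose that the constraints are 2-regular at $x^*$ on $h\in H(x^*)$ and that $c_j\cdot h\le0$ for $j=1,\dots,p$. Then $x^*$ is a VGKKTP with respect to $h$.*

**Proof.** We first show that the system

$$c_j\cdot\xi<0\quad(j=1,\dots,p),\qquad a_i\cdot\xi\le0,\quad L_i(\xi,\eta)<0\quad(i\in I_h) \tag{5}$$

has no solution. Suppose that $(\xi,\eta)$ solves it. Take any $y\in H_h$ and put $d=h+s\xi$ and $z=y+s\eta$. For small $s>0$ we have

$$c_j\cdot d<0\quad(j=1,\dots,p),\qquad a_i\cdot d<0\quad(i\in I\setminus I_h),\qquad a_i\cdot d\le0\quad(i\in I_h),$$

where the middle inequality holds because $a_i\cdot h<0$ for those $i$. For small $s>0$ and $i\in I_h$ we also have

$$a_i\cdot z+\tfrac12Q_i[d,d]=\underbrace{a_i\cdot y+\tfrac12Q_i[h,h]}_{\le\,0}+s\underbrace{L_i(\xi,\eta)}_{<\,0}+\tfrac{s^2}{2}Q_i[\xi,\xi]<0 .$$

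Fix such an $s$ and let $x(t)=x^*+td+t^2z$. By differentiability and (1), for all small $t>0$,

$$\begin{aligned}
f_j(x(t))-f_j(x^*)&=t\,c_j\cdot d+o(t)<0 &&(j=1,\dots,p),\\
g_i(x(t))&=t\,a_i\cdot d+o(t)<0 &&(i\in I\setminus I_h),\\
g_i(x(t))&=t\,a_i\cdot d+t^2\big(a_i\cdot z+\tfrac12Q_i[d,d]\big)+o(t^2)<0 &&(i\in I_h).
\end{aligned}$$

The inactive constraints stay negative by continuity. So $x(t)\in A$, $f(x(t))<f(x^*)$ and $x(t)\to x^*$, which contradicts local weak efficiency.

Theorem 2.4, applied to (5), now gives nonnegative $\nu_j,\lambda_i,\mu_i$ with $(\nu,\mu)\neq0$ and

$$\sum_{j=1}^p\nu_j\,c_j\cdot\xi+\sum_{i\in I_h}\lambda_i\,a_i\cdot\xi+\sum_{i\in I_h}\mu_iL_i(\xi,\eta)=0\qquad\text{for all }(\xi,\eta). \tag{6}$$

Substitute $(\xi,\eta)=(h,2y)$ in (6), where $y\in H_h$ is arbitrary. Since $L_i(h,2y)=2\big(a_i\cdot y+\tfrac12Q_i[h,h]\big)$, every term is nonpositive, so every term is zero. Hence $\mu_i>0$ implies $L_i(h,2y)=0$ for all $y\in H_h$, that is, $i\in J_h$. Setting $\lambda_i=0$ for $i\in I\setminus I_h$, we obtain (4).

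Finally, if $\nu=0$, then $\mu_i>0$ for some $i\in J_h$. By (2), substituting $(\tilde\xi,\tilde\eta)$ then makes the left side of (6) negative, which is impossible. Therefore $\nu\ne0$. □

**Remark 3.2.** 2-regularity enters only in the last paragraph. For any $h\in H(x^*)$ with all $c_j\cdot h\le0$, the preceding paragraphs therefore give (3) at a local weakly efficient solution, with $(\nu,\mu)\ne0$ in place of $\nu\neq0$. For scalar conditions of this Fritz John type, see [3]. The first substitution also gives the complementarity relations $\nu_j\,c_j\cdot h=0$.

## 4. Examples

In the first example $J_h\ne I_h$, and identity (6) itself eliminates the extra multiplier.

**Example 4.1.** Let $f(x)=(x_1,\,x_2+x_3)$, $g_1(x)=x_1x_2$, $g_2(x)=-x_3$ and $x^*=0\in\mathbb R^3$. A feasible point with $x_1<0$ has $x_2\ge0$ and $x_3\ge0$, so $x^*$ is weakly efficient. It is not a classical KKT point, because $\nu_1(1,0,0)+\nu_2(0,1,1)+\lambda_2(0,0,-1)=0$ forces $\nu=0$.

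For $h=(-1,0,0)$ we have $c_1\cdot h=-1$, $c_2\cdot h=0$ and

$$I_h=\{1,2\},\qquad H_h=\{y:y_3\ge0\},\qquad J_h=\{1\}.$$

Here $L_1(\xi,\eta)=-\xi_2$ and $L_2(\xi,\eta)=-\eta_3$, so (2) holds with $\tilde\xi=(0,1,0)$ and $\tilde\eta=0$. Identity (6) becomes

$$\nu_1\xi_1+\nu_2(\xi_2+\xi_3)-\lambda_2\xi_3-\mu_1\xi_2-\mu_2\eta_3=0\qquad\text{for all }(\xi,\eta).$$

It forces $\mu_2=\nu_1=0$, and it is satisfied by $\nu_2=\lambda_2=\mu_1=1$. □

The second example explains why the parabola in the proof starts in the direction $d$ and not in the direction $h$.

**Example 4.2.** Take the single $C^2$ constraint $g_1(x)=x_1x_2+|x_1|^{5/2}$ on $\mathbb R^2$, with $x^*=0$ and $h=(1,0)$. Then $H_h=\mathbb R^2$ and $L_1(\xi,\eta)=\xi_2$, so the constraint is 2-regular on $h$. For every $y$ and all small $t>0$,

$$g_1(th+t^2y)=t^{5/2}+O(t^3)>0.$$

Thus every parabola with initial velocity $h$ leaves $A$ immediately. For $d=(1,-s)$ with $s>0$, however, $g_1(td)=-st^2+t^{5/2}<0$ whenever $0<t<s^2$. □

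## 5. Generalized convexity and characterization of weakly efficient solutions

We turn to the converse question. The maps called $\xi_h,\eta_h$ below are called $\eta_h,\gamma_h$ in [6].

**Definition 5.1** ([6, Definition 6.1]). Problem (MOP) is *vector 2-KKT-pseudoinvex* at $x^*\in A$ with respect to $h\in\overline H(x^*)$ if there are maps $\xi_h,\eta_h:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with the following property. For every $x\in A$, the vectors $\xi=\xi_h(x,x^*)$ and $\eta=\eta_h(x,x^*)$ satisfy

$$\begin{cases}
f(x)<f(x^*)\ \Rightarrow\ c_j\cdot\xi<0\quad(j=1,\dots,p),\\
a_i\cdot\xi\le0\quad(i\in I),\\
L_i(\xi,\eta)\le0\quad(i\in J_h).
\end{cases} \tag{7}$$

It is vector 2-KKT-pseudoinvex *on $A$* if this holds for all $x^*\in A$ and all $h\in\overline H(x^*)$.

The next theorem is [6, Theorem 6.3]. As in [6, 12, 13], the proof rests on a theorem of the alternative. Arguing for one pair $(x^*,h)$ at a time gives both implications together.

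**Theorem 5.2.** *The following are equivalent:*

i) *Every $x^*\in A$ that is a VGKKTP with respect to some $h\in\overline H(x^*)$ is a weakly efficient solution of* (MOP).

ii) (MOP) *is vector 2-KKT-pseudoinvex on $A$.*

**Proof.** Fix $x^*\in A$ and $h\in\overline H(x^*)$. If $x^*$ is weakly efficient, the zero maps satisfy (7). Otherwise some $x\in A$ has $f(x)<f(x^*)$, and maps satisfying (7) exist if and only if the system

$$c_j\cdot\xi<0\quad(j=1,\dots,p),\qquad a_i\cdot\xi\le0\quad(i\in I),\qquad L_i(\xi,\eta)\le0\quad(i\in J_h) \tag{8}$$

has a solution. Indeed, such maps solve (8) when evaluated at $(x,x^*)$, and any solution of (8) provides constant maps.

By Theorem 2.4 and (4), system (8) is unsolvable exactly when $x^*$ is a VGKKTP with respect to $h$. So pseudoinvexity fails at $x^*$ with respect to $h$ exactly when $x^*$ is a VGKKTP with respect to $h$ and is not weakly efficient. Each of i) and ii) says that no such pair $(x^*,h)$ exists. □

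Theorems 3.1 and 5.2 together give the characterization.

**Corollary 5.3.** *Let* (MOP) *be vector 2-KKT-pseudoinvex on $A$. Let $x^*\in A$ and $h\in\overline H(x^*)$ satisfy $c_j\cdot h\le0$ for all $j$. Then $x^*$ is weakly efficient if and only if it is a VGKKTP with respect to $h$.*

## 6. Conclusions

Both main theorems of [6] follow, under their original hypotheses, from Taylor's formula and Motzkin's theorem. In the necessary condition, the only analytic step is the expansion along the parabola $x^*+t(h+s\xi)+t^2(y+s\eta)$, and that step needs no regularity of the constraints. The index set $J_h$ appears afterwards through complementary slackness, and 2-regularity serves only to show that the multiplier of the objectives is nonzero.
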